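\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{microtype}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mut}{Mut}
\DeclareMathOperator{\Cross}{Cross}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp accuracy bounds for the GenCol algorithm\\ in the case of Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Genetic Column Generation (GenCol) algorithm attacks multi-marginal optimal transport by breeding new configurations from those in the support of the current plan. Friesecke and Penka proved that it is exact for two marginals, and asked whether its efficient search rule, or a similar one, can be justified for costs such as the Wasserstein barycenter cost. We determine the worst-case accuracy of genetic rules for the barycenter of $N$ measures. If children are assembled from at most $r$ parents, the algorithm can stop at a cost arbitrarily close to $(2N/r-1)^2$ times the optimum. Mutation of $r-1$ entries guarantees this ratio up to a factor $1+O(1/N)$, for all marginals and in every dimension. For the standard rule the ratio lies between $(N-1)^2$ and $(N+1)^2$, and it equals $4+2\sqrt3$ when $N=3$. The lower bounds persist under arbitrary mesh refinement for smooth positive densities on a convex domain, and no rule with fewer than $N$ parents is consistent for all such densities, even in the plane. By contrast, the standard rule is consistent for Gaussian marginals and for products of log-concave densities.
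\end{abstract}

\section{Introduction}

The Wasserstein barycenter of $N$ measures, each supported on $\ell$ points, is obtained from a linear program with $\ell^N$ unknowns \cite{AC,GS}. Since this program has an optimizer with fewer than $N\ell$ nonzero entries, it is a natural candidate for column generation \cite{BP}. The difficulty is to find the columns. In fixed dimension this can be done in polynomial time with power diagrams \cite{AB1}, whereas the problem is NP-hard when the dimension is part of the input \cite{AB2}. Simple algorithms achieve twice the optimal cost in every dimension \cite{Bo,Li}.

Genetic Column Generation (GenCol), introduced in \cite{FSV} and applied to barycenters in \cite{FP1}, takes its new columns from a very small pool. It picks a configuration in the support of the current plan, the \emph{parent}, and changes one entry. The reported accuracy is excellent. In \cite{FP2}, Friesecke and Penka proved convergence to an optimizer for two marginals, and for $N$ marginals if up to $N-1$ entries may be changed. They also gave a cost for which the one-entry rule gets stuck. They left open whether this rule, or a similarly efficient modification, can be justified for costs of practical interest, naming the Coulomb cost and the barycenter cost.

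In this paper we treat the barycenter cost, for all rules built from mutation and crossover. NP-hardness does not say how good the output of such a rule is. It also says nothing about fixed dimension or about discretizations of smooth data. It turns out that one number governs the worst case: the number $r$ of parents from which a child is assembled, where each mutated entry counts as one more parent. We prove the following.

\begin{itemize}
\item With mutation of $r-1$ entries, GenCol can only stop at a plan whose cost is at most $(1+O(1/N))(2N/r-1)^2$ times the optimum. No rule with $r$ parents has a ratio below $(2N/r-1)^2$ (Theorem \ref{T:main}). In particular, adding all $2^N$ crossovers of each pair of parents to the standard rule leaves its ratio at $(1+o(1))N^2$. For $r=o(N)$, starting from the plans of \cite{Li} does not asymptotically improve on their factor $2$ (Theorem \ref{T:warm}).
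\item Regularity of the marginals does not help. The same lower bounds hold for all sufficiently fine discretizations of suitable smooth positive densities on a convex domain. A mesh-independent error occurs already in the plane for every $r<N$ (Theorem \ref{T:smooth}). So the number $N-1$ in the convergence theorem of \cite{FP2} cannot be lowered for planar barycenters.
\item If the marginals are Gaussians with arbitrary nondegenerate covariances, or products of log-concave densities, then all stationary plans of the one-entry rule converge to the optimizer as the mesh is refined (Theorem \ref{T:consistent}).
\end{itemize}

The upper bound averages test exchanges between a stationary and an optimal solution. This is the usual method for locality gaps in clustering. The closest precedent we know is the bound $(3+2/p)^2$ of \cite{Ka} for $k$-means with $p$ swaps, which is also accompanied by lattice examples. Necessary conditions based on coupling each variable optimally to a sum of the variables go back to \cite{RU} and earlier work cited there, and they underlie the swapping algorithm of \cite{PRV}.

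In the continuum limit, stationary plans give rise to Karcher means, the fixed points of the iteration of \cite{AE,ZP}. Non-optimal Karcher means were found in \cite{AE,BFRT} for marginals with disconnected supports. As a by-product we determine, to leading order in $N$, how bad a Karcher mean can be when the supports are convex (Corollary \ref{C:karcher}).

Our results concern the plans at which GenCol can stop. They do not bound its running time or the probability of reaching a bad plan from a random start.

\section{The barycenter cost}\label{S:cost}

Throughout, $N\ge3$. We write $\av_i$ for $\frac1N\sum_{i=1}^N$ and $q(y)=|y|^2/2$. The probability measures on $D\subset\R^d$ with finite second moment form the space $\calP_2(D)$, equipped with the Wasserstein distance $W_2$. A \emph{configuration} $x=(x_1,\dots,x_N)\in(\R^d)^N$ has mean $\bar x=\av_ix_i$ and cost
\begin{equation}\label{eq:cost}
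c(x)=\av_i|x_i-\bar x|^2=\av_i|x_i|^2-|\bar x|^2=\frac1{N^2}\sum_{i<j}|x_i-x_j|^2 .
\end{equation}
For $\mu=(\mu_1,\dots,\mu_N)\in\calP_2(\R^d)^N$, let $\Pi(\mu)$ be the set of plans with these marginals, and put
\[
C[\gamma]=\int c\,d\gamma,\qquad C_*(\mu)=\min_{\gamma\in\Pi(\mu)}C[\gamma].
\]
By \cite{AC}, $C_*(\mu)$ is also the minimum of the barycenter functional $\nu\mapsto\av_iW_2^2(\nu,\mu_i)$. We use standard facts of two-marginal transport freely, namely gluing, Brenier's theorem and the stability of optimal plans \cite{Vi}.

For a nonempty closed set $K$ we shall also need the cost
\[
c_K(x)=\min_{y\in K}\av_i|x_i-y|^2=c(x)+\dist(\bar x,K)^2 .
\]
Since $\sqrt{c_K}$ is Lipschitz, its minimal total cost depends continuously on $\mu$. If the marginals converge in $W_2$, then $c_K$-optimal plans converge along a subsequence to a $c_K$-optimal plan. The choice $K=\R^d$ gives the same statements for $c$.

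Finally, for convex functions $\varphi_i$ with Legendre transforms $\varphi_i^*$,
\begin{multline}\label{eq:dual}
\tfrac12\av_i|x_i-y|^2-\av_i(q-\varphi_i^*)(x_i)\\
=\bigl(q-\av_i\varphi_i\bigr)(y)+\av_i\bigl[\varphi_i(y)+\varphi_i^*(x_i)-x_i\cdot y\bigr].
\end{multline}
The $i$-th square bracket is nonnegative and vanishes exactly when $x_i\in\partial\varphi_i(y)$.

\section{Genetic search rules}\label{S:rules}

Let the marginals be finitely supported. GenCol keeps a small set $\Omega$ of configurations and solves the transport problem restricted to $\Omega$, together with its dual. It adds a proposed configuration to $\Omega$ if the dual constraint is violated there, and it stops when no proposal has this property. The plan is changed only when it ceases to be a minimizer. Old inactive configurations are discarded, which will play no role here. We refer to \cite{FP2} for details.

\begin{dfn}
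Let $\gamma\in\Pi(\mu)$ be finitely supported.
\begin{enumerate}
\item $\Mut_k(\gamma)$ is the set of $x\in\prod_i\supp\mu_i$ which differ from some point of $\supp\gamma$ in at most $k$ entries.
\item $\Cross_r(\gamma)$ is the set of $x$ for which there are $p^1,\dots,p^r\in\supp\gamma$ with $x_i\in\{p^1_i,\dots,p^r_i\}$ for all $i$.
\item A \emph{search rule} assigns to each $\gamma$ a set $\calR(\gamma)\supset\supp\gamma$ of possible proposals. The plan $\gamma$ is \emph{stationary} for $\calR$ if it minimizes $C$ among the plans in $\Pi(\mu)$ supported in $\calR(\gamma)$.
\end{enumerate}
\end{dfn}

If GenCol stops at $\gamma$, its dual solution is feasible on $\calR(\gamma)$ and tight on $\supp\gamma$, so $\gamma$ is stationary. Conversely, if it is started at a stationary plan with $\Omega=\supp\gamma$, it never leaves that plan, whichever dual solutions and random choices are used.

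The two rules of \cite{FP2} are $\Mut_1$ and $\Mut_{N-1}$. Every point of $\supp\mu_i$ is the $i$-th entry of some parent, so
\[
\Mut_{r-1}(\gamma)\subset\Cross_r(\gamma).
\]
For the same reason, a crossover of $m$ parents followed by $k$ mutations lies in $\Cross_{m+k}(\gamma)$.

The following consequence of stationarity also makes sense for general marginals.

\begin{dfn}
A plan $\gamma\in\Pi(\mu)$ is \emph{$k$-stable} if $\E\,c(x^S)\ge C[\gamma]$ whenever $x$ has law $\gamma$, $z$ has law in $\Pi(\mu)$, and $S\subset\{1,\dots,N\}$ has $k$ elements. Here $x$ and $z$ are coupled arbitrarily, and $x^S$ arises from $x$ by replacing $x_i$ with $z_i$ for $i\in S$.
\end{dfn}

A plan which is stationary for $\Mut_k$ is $k$-stable, because the law of $x^S$ belongs to $\Pi(\mu)$ and is supported in $\Mut_k(\gamma)$.

\section{Accuracy of stationary plans}\label{S:accuracy}

For fixed $N$, let $\Gamma(\calR)$ be the smallest constant such that $C[\gamma]\le\Gamma(\calR)\,C_*(\mu)$ for all dimensions, all finitely supported marginals, and all plans $\gamma$ which are stationary for $\calR$.

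\begin{thm}\label{T:main}
For $2\le r\le N$,
\[
\Bigl(1+2\,\frac{N-r}{r}\Bigr)^2\le\Gamma(\Cross_r)\le\Gamma(\Mut_{r-1})\le\Bigl(1+\frac{2N}{N-2}\,\frac{N-r}{r}\Bigr)^2 .
\]
For $N=3$ we have $\Gamma(\Mut_1)=4+2\sqrt3$. The upper bounds hold for all $(r-1)$-stable plans with marginals in $\calP_2(\R^d)$.
\end{thm}

The middle inequality follows from $\Mut_{r-1}\subset\Cross_r$. The rest is proved in the next two subsections.

\subsection{The upper bound}

Put $k=r-1$ and $m=N-r$. Let $\gamma$ be $k$-stable and $\gamma^*$ optimal, and write $\alpha^2=C[\gamma]$ and $\beta^2=C[\gamma^*]$ with $\alpha\ge\beta\ge0$. Fix an index $j$. By gluing, there are $x\sim\gamma$ and $z\sim\gamma^*$ with $x_j=z_j$. Put $w=\bar z-\bar x$. For $i\ne j$ let
\[
x_i'=x_i-\frac1{N-1}\sum_{l\ne j}x_l,
\]
and define $z_i'$ likewise. Then $z_i-x_i=\frac N{N-1}w+(z'_i-x'_i)$ for $i\neq j$, and the last terms sum to zero.

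For a $k$-element set $S$ not containing $j$, let $\Delta_S=\frac1N\sum_{i\in S}(z_i-x_i)$. By stability and the second expression in \eqref{eq:cost},
\[
2\,\E[\bar x\cdot\Delta_S]+\E|\Delta_S|^2\le0 .
\]
We average over all such $S$. The average of $\Delta_S$ is $kw/(N-1)$. By the variance formula for sampling without replacement, the average of $|\Delta_S|^2$ is
\[
\frac{k^2|w|^2}{(N-1)^2}+\frac{km}{N^2(N-1)(N-2)}\sum_{i\ne j}|z_i'-x_i'|^2 .
\]
On the other hand, $\alpha^2-\beta^2=\E|\bar z|^2-\E|\bar x|^2=\E|w|^2+2\E[\bar x\cdot w]$. Hence
\begin{equation}\label{eq:fixedj}
\alpha^2-\beta^2\le\frac m{N-1}\,\E|w|^2-\frac m{N^2(N-2)}\,\E\sum_{i\ne j}|z_i'-x_i'|^2 .
\end{equation}

Now let $j$ be uniformly distributed. It is independent of $x$, and it is independent of $z$. Since $w=(x_j-\bar x)-(z_j-\bar z)$, the triangle inequality in $L^2$ gives $\E|w|^2\le(\alpha+\beta)^2$. Moreover
\[
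\E\sum_{i\ne j}|x_i'|^2=\E\Bigl[\sum_i|x_i-\bar x|^2-\frac N{N-1}|x_j-\bar x|^2\Bigr]=\frac{N(N-2)}{N-1}\,\alpha^2,
\]
and the same holds for $z$ and $\beta$. So the last expectation in \eqref{eq:fixedj} is at least $\frac{N(N-2)}{N-1}(\alpha-\beta)^2$, and
\begin{equation}\label{eq:key}
(N-1)(\alpha^2-\beta^2)\le m\Bigl[(\alpha+\beta)^2-\frac{(\alpha-\beta)^2}{N}\Bigr].
\end{equation}

If $m=0$ or $\beta=0$, this forces $\alpha=\beta$. Otherwise write $\alpha/\beta=1+2t$. Then \eqref{eq:key} becomes
\[
p(t):=\frac{(N-1)r}{N}\,t^2+(N-1-2m)\,t-m\le0 .
\]
The function $p$ is convex and $p(0)<0$. At $t_0=\frac{Nm}{(N-2)r}$ we have
\[
p(t_0)=\frac mr\Bigl[\frac N{N-2}-\frac{m(N-4)}{(N-2)^2}\Bigr]>0,
\]
because $m\le N-2$. Thus $t\le t_0$, which is the asserted bound. For $N=3$ and $r=2$ we have $p(t)=\frac43t^2-1$, so $\alpha^2/\beta^2\le(1+\sqrt3)^2=4+2\sqrt3$. \qed

\subsection{The lower bound}

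We may assume $r<N$. Call $\gamma$ an \emph{$r$-trap} if it is uniformly distributed on finitely many configurations of equal cost, no two of which agree in any entry, and if all other elements of $\Cross_r(\gamma)$ cost strictly more. An $r$-trap is stationary for $\Cross_r$. We obtain traps by rolling up periodic arrangements. Let
\[
V=\Bigl\{v\in\R^N:\sum_av_a=0\Bigr\},\qquad A=V\cap\Z^N .
\]

\begin{lma}\label{L:wrap}
Let $X_1,\dots,X_N\subset V$ be finite unions of cosets of $A$. Let $\mathcal F_0,\mathcal F_1\subset\prod_iX_i$ be invariant under translation by $A$, and let each of these families use every point of every $X_i$ exactly once. Suppose that
\begin{enumerate}
\item the members of $\mathcal F_0$ agree up to translation and order of entries, and have cost $c_0$;
\item the members of $\mathcal F_1$ have cost $c_1>0$;
\item every configuration outside $\mathcal F_0$ which is assembled from at most $r$ members of $\mathcal F_0$ costs more than $c_0$.
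\end{enumerate}
Then for every $\lambda<c_0/c_1$ there is an $r$-trap in $\R^{2N}$ with $C[\gamma]>\lambda C_*(\mu)$.
\end{lma}

\begin{proof}
For a large integer $M$ put $\Phi(v)=\frac M{2\pi}\bigl(e^{2\pi\mathrm i v_a/M}\bigr)_{a}\in\mathbb C^N$. This map embeds $V/MA$. The distance $|\Phi(v)-\Phi(v')|$ depends only on $v-v'$, is at least $\frac2\pi\dist(v-v',M\Z^N)$, and tends to $|v-v'|$ as $M\to\infty$.

The uniform measures $\gamma$ and $\gamma'$ on the images of $\mathcal F_0$ and $\mathcal F_1$ have the same marginals. The cost is constant on $\supp\gamma$, and $C[\gamma]\to c_0$, $C[\gamma']\to c_1$.

Consider an element of $\Cross_r(\gamma)$ of cost at most $c_0+1$. Since $M\Z^N\setminus MA$ has distance at least $M/\sqrt N$ from $V$, its entries have preimages in the $X_i$ whose mutual distances are bounded independently of $M$. For large $M$, two members of $\mathcal F_0$ containing such preimages coincide if they are congruent modulo $MA$. So the lifted configuration is assembled from at most $r$ members of $\mathcal F_0$. Up to translation it belongs to a finite list which does not depend on $M$. By (3), $\gamma$ is an $r$-trap for large $M$.
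\end{proof}

Condition (3) will follow from an inequality for lattice vectors.

\begin{lma}\label{L:lattice}
If $n_1,\dots,n_N\in A$ take at most $r$ distinct values, then
\[
Q:=\sum_{i<j}|n_i-n_j|^2\ \ge\ (2N-r)\,\sigma,\qquad\text{where }\sigma:=-\sum_in_i\cdot e_i .
\]
\end{lma}

\begin{proof}
We may assume that $\sigma>0$, and then that there are exactly $r$ values $v_1,\dots,v_r$. Let $I_a=\{i:n_i=v_a\}$ and $N_a=|I_a|$, and put
\[
d_{ab}=\sum_{i\in I_a}(v_b-v_a)\cdot e_i .
\]
The coordinates of $v_b$ sum to zero, so $\sum_ad_{ab}=\sigma$ for every $b$. The vector $v_a-v_b$ has integer coordinates with sum zero, so
\[
|v_a-v_b|^2\ge\|v_a-v_b\|_1\ge2\max(|d_{ab}|,|d_{ba}|).
\]
Since $2N_aN_b\ge(2N_a-1)+(2N_b-1)$, we conclude that
\begin{align*}
Q=\sum_{a<b}N_aN_b|v_a-v_b|^2&\ge\sum_{a<b}\bigl[(2N_b-1)d_{ab}+(2N_a-1)d_{ba}\bigr]\\
&=\sum_b(2N_b-1)\,\sigma=(2N-r)\,\sigma.\qedhere
\end{align*}
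\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T:main}]
Let $b_i$ be the orthogonal projection of $e_i$ onto $V$, and let $0<s<1-r/(2N)$. Put $X_i=A+sb_i$ and
\[
\mathcal F_0=\{(n+sb_i)_i:n\in A\},\qquad\mathcal F_1=\{(n+e_1-e_i+sb_i)_i:n\in A\}.
\]
As $e_1-e_i=b_1-b_i$, the costs are $c_0=s^2\frac{N-1}N$ and $c_1=(1-s)^2\frac{N-1}N$. Let $x=(n_i+sb_i)_i$ be assembled from at most $r$ members of $\mathcal F_0$. Using $\sum_ib_i=0$ and Lemma \ref{L:lattice}, we find
\[
N^2\bigl(c(x)-c_0\bigr)=Q-2sN\sigma\ge\Bigl(1-\frac{2sN}{2N-r}\Bigr)Q .
\]
This is positive unless $x\in\mathcal F_0$. So Lemma \ref{L:wrap} applies, and $c_0/c_1\to(2N/r-1)^2$ as $s\to1-r/(2N)$.

For $N=3$ and $r=2$ a different arrangement does better. Tile the plane by equilateral triangles of circumradius $1$, and colour the vertices so that each triangle has one vertex $w_i$ of each colour $i=1,2,3$. The translations preserving the colouring form a triangular lattice $\Lambda$ of spacing $3$, which is similar to $A$. To a triangle with centre $y$ associate the configuration $(y-t(w_i-y))_i$, of cost $t^2$. Let $\mathcal F_0$ come from the upward triangles with $t=s$, and $\mathcal F_1$ from the downward triangles with $t=1-s$. Two triangles sharing an edge opposite to colour $i$ have the same $i$-th entry, so both families use the same sets $X_i$.

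Here a child of two parents is a one-entry mutation. It costs more than its parent exactly when the new entry is farther from the midpoint of the other two. Put $w_i=0$, let $\omega_1,\omega_2,\omega_3$ be the centres of the upward triangles at $0$, and consider the parent with centre $\omega_1$. The vectors $3\omega_a$ generate $\Lambda$, we have $X_i=\bigcup_a(\Lambda+(1+s)\omega_a)$, and the midpoint is $(1-s/2)\omega_1$. Its distance to the current entry $(1+s)\omega_1$ is $3s/2$. Its distance to $(s-2)\omega_a$, $a=2,3$, is $\sqrt3(1-s/2)$.

For $\frac12<s<\sqrt3-1$ all three distances are below $3/2$, so each of these points is the unique nearest one in its coset of $\Lambda$. In this range the first distance is also strictly the smallest. So Lemma \ref{L:wrap} applies, and $s^2/(1-s)^2\to4+2\sqrt3$ as $s\to\sqrt3-1$.
\end{proof}

\subsubsection*{Remarks.}
\begin{enumerate}
\item A ratio which is bounded in $N$ requires $r$ to be proportional to $N$. A ratio $1+\varepsilon$ requires $r\ge(1-O(\varepsilon))N$.
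\item For pure mutation the quadratic growth occurs already in the plane. Let $N$ be even, choose signs $\epsilon_i$ with sum zero, and take $X_i=\Z+\epsilon_is/2$ with the parents $(n+\epsilon_is/2)_i$, of cost $s^2/4$. Shifting at most $k$ entries by integers $n_i$ changes $N^2c$ by at least $(N-k-Ns)\sum_in_i^2$. The competing matching costs $(1-s)^2/4$. Rolling the line into a large circle, as in Lemma \ref{L:wrap}, gives plans stationary for $\Mut_k$ with ratios approaching $(N/k-1)^2$ or more. For the standard rule this is again $(N-1)^2$.
\end{enumerate}

\subsection{Warm starts}

GenCol never increases the cost, so the worst traps can be avoided by a good initial plan. The \emph{reference plan} $\gamma^j$ is obtained by gluing optimal two-marginal plans from $\mu_j$ to all other $\mu_i$. It satisfies $C[\gamma^j]\le\av_iW_2^2(\mu_i,\mu_j)$, so by \eqref{eq:cost} the best reference plan costs at most $2C_*(\mu)$; see \cite{Li}. In the worst case, genetic search adds almost nothing to this guarantee.

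\begin{thm}\label{T:warm}
For $2\le r\le N/4$ there are finitely supported marginals for which every reference plan is stationary for $\Cross_r$ and costs at least $2(1-\frac rN)(1-\frac1N)\,C_*(\mu)>0$.
\end{thm}

\begin{proof}
Put $\delta=r/N$ and $t=1-\delta$. In the complete graph on $\{0,\dots,N\}$, give the edges $e_{0i}$ weight $\frac12$ and all other edges weight $t$. We add edge sets modulo $2$ and write $w(\xi)$ for the weight of $\xi$. Indicator vectors scaled by the square roots of the weights embed the edge sets in Euclidean space, with squared distance $w(\xi+\xi')$.

Let $\mu_i$ be uniform on the family $X_i$ of edge sets whose vertices of odd degree are exactly $0$ and $i$. The unique nearest point of $X_i$ to $\xi\in X_j$ is $\xi+e_{ji}$. Hence $\gamma^j$ is uniform on the configurations $(\xi+e_{ji})_i$ with $\xi\in X_j$, where $e_{jj}=0$. Their cost is $(N-1)^2t/N^2$. The configurations $(\zeta+e_{0i})_i$, where all degrees of $\zeta$ are even, form a plan of cost $(N-1)/(2N)$. This gives the asserted ratio.

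It remains to show that no child in $\Cross_r(\gamma^j)$ is cheaper than a parent. Let the child take the entries in $I_a$ from the parent $\xi^a$, where the $\xi^a$ are distinct and $N_a=|I_a|\ge1$. Its excess cost is $N^{-2}\sum_{a<b}T_{ab}$, with
\[
T_{ab}=N_aN_b\,w-2t\,(N_bd_a+N_ad_b).
\]
Here $w=w(\xi^a+\xi^b)$, and $d_a$, $d_b$ count the indices $i$ in $I_a$, respectively $I_b$, for which $e_{ji}$ is an edge of $\xi^a+\xi^b$. This edge set is nonempty and has even degrees. It contains a cycle, so $w\ge1+t$. Each counted vertex $i$ meets a second edge, so $w\ge\frac32t(d_a+d_b)$.

These bounds give $T_{ab}\ge0$ if $N_a,N_b\ge2$, and $T_{ab}\ge-1$ if $N_a=N_b=1$. If $N_a=1$ and $N_b\ge2$, they give
\[
T_{ab}\ge
\begin{cases}
(N_b-\frac43)\,w& \text{if } d_a=0,\\
N_b\,\delta& \text{if } d_a=1,\ d_b=0,\\
(N_b-2)\,t\,d_b& \text{if } d_a=1,\ d_b\ge1,
\end{cases}
\]
so that $T_{ab}\ge(N_b-2)\delta$. Let $k\le r$ be the number of singleton classes. The numbers $N_b-2$ of the other classes sum to at least $N-2r\ge N/2$. Therefore $\sum_{a<b}T_{ab}\ge kr/2-k(k-1)/2\ge0$.
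\end{proof}

\section{The case of smooth marginals}\label{S:smooth}

The traps above live on small finite sets. If the marginals discretize positive densities on a convex domain, then every grid point is an entry of some parent, and mutations of every size are available. One might expect the traps to disappear under mesh refinement. They do not.

\begin{thm}\label{T:smooth}
Let $2\le r<N$, and let $D\subset\R^n$ be closed and convex with nonempty interior. Suppose that either
\begin{enumerate}
\item[(a)] $n\ge2N+2$ and $1\le\lambda<(2N/r-1)^2$, or
\item[(b)] $n\ge2$ and $\lambda=1$.
\end{enumerate}
Then there are $\delta>0$ and a nonempty open set $\mathcal U\subset\calP_2(D)^N$ such that every finitely supported $\mu\in\mathcal U$ admits a plan $\gamma$ which is stationary for $\Cross_r$ and satisfies
\[
C[\gamma]\ge\lambda\,C_*(\mu)+\delta .
\]
\end{thm}

Being open, $\mathcal U$ contains tuples of smooth, bounded, strictly positive densities on $D$, together with all their sufficiently accurate discretizations.

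The idea is to forbid the means of configurations from entering an open set $U$, and to arrange that this constraint is not felt on $\partial U$. We add two dimensions and attach distant configurations of small mass. They fix the dual potentials near $U$, and this allows us to fill up the supports of the marginals. We need a stability property of convex functions.

\begin{lma}\label{L:conv}
Let $\varphi^k$ and $\varphi$ be finite convex functions on $\R^n$ whose Legendre transforms $v^k$ and $v$ are infinite outside $D$. Suppose that for each $\xi$ in a dense subset of $D$ there are $Y\in\partial v(\xi)$ and $(\xi^k,Y^k)\to(\xi,Y)$ with $Y^k\in\partial v^k(\xi^k)$. Then, after adding constants, $\varphi^k\to\varphi$ locally uniformly.
\end{lma}

\begin{proof}
Fix one such point $\xi_0$ in the interior of $D$, and normalize by $v^k(\xi_0^k)=v(\xi_0)$. The subgradient inequalities show that $v^k(\xi^k)$ is bounded for each $\xi$ in the dense set. By convexity, the $v^k$ are eventually uniformly bounded on each compact subset of $\operatorname{int}D$. So every subsequence has a further subsequence converging locally uniformly on $\operatorname{int}D$ to a convex function $\tilde v$.

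The subdifferentials of $v$ and $\tilde v$ intersect on a dense set. By their upper semicontinuity, $\nabla v=\nabla\tilde v$ wherever both exist, and hence $\tilde v=v$ on $\operatorname{int}D$. Thus $v^k\to v$ pointwise on the dense set $\R^n\setminus\partial D$.

For convex functions with a lower semicontinuous limit whose domain has interior points, this is equivalent to epi-convergence \cite[Thm.~7.17]{RW}. Epi-convergence passes to Legendre transforms \cite[Thm.~11.34]{RW}. For a finite limit it means locally uniform convergence, again by \cite[Thm.~7.17]{RW}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:smooth}]
Put $d=n-2$. We write $T_pg$ for the affine function tangent to $g$ at $p$.

\medskip\noindent\emph{Step 1: potentials on $\R^d$.}
We construct $g_1,\dots,g_N\in C^1(\R^d)$ and a finite set $P\subset\R^d$ with the following properties, where $f_0=q-\av_ig_i$.
\begin{itemize}
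\item[(H1)] The functions $g_i-\eta q$ and $Nq-g_i$ are convex for some $\eta>0$, and $f_0$ has bounded sublevel sets.
\item[(H2)] $f_0$ vanishes on $P$ and is positive in a punctured neighbourhood of each point of $P$.
\item[(H3)] Let $S\subset\{1,\dots,N\}$ and $p_i\in P$ for $i\notin S$, with $|S|+|\{p_i:i\notin S\}|\le r$. Then
\[
q-\frac1N\sum_{i\in S}g_i-\frac1N\sum_{i\notin S}T_{p_i}g_i>0\quad\text{outside }P .
\]
\end{itemize}
In case (b) take $g_i=1+q/2$ and $P=\emptyset$. Then (H3) is vacuous since $r<N$.

In case (a), Section \ref{S:accuracy} provides an $r$-trap $\hat\gamma$ in $\R^d$, with marginals $\hat\mu$ and cost $c_0>\lambda C_*(\hat\mu)$. Let $P$ be the set of means of its parents. Put $L_\xi(y)=\xi\cdot y-q(\xi)+c_0/2$ and
\[
\hat g_i(y)=\max_\xi\Bigl(\E L_\xi(y)+\frac{\E|\xi-\E\xi|^2}{2N}\Bigr),
\]
where $\xi$ ranges over the random variables with values in $\supp\hat\mu_i$. This function is convex and Lipschitz. Maximizing first with $\E\xi$ fixed shows that $\hat g_i=(q/N+h_i)^*$ for a convex function $h_i$. Hence $\hat g_i$ is $C^1$ and $Nq-\hat g_i$ is convex.

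For a random configuration $\xi$ with independent entries, a direct computation gives
\begin{equation}\label{eq:multi}
q(y)-\av_i\Bigl(\E L_{\xi_i}(y)+\frac{\E|\xi_i-\E\xi_i|^2}{2N}\Bigr)=q(y-\E\bar\xi)+\frac{\E\,c(\xi)-c_0}2 .
\end{equation}
Let $x$ be a parent, let $\xi_j=x_j$ for all $j\ne i$, and let $\theta$ be the probability that $\xi_i\ne x_i$. Since $\hat\gamma$ is a trap, the right side of \eqref{eq:multi} is at least $q(y-\bar x)+(c'-c''|y-\bar x|)\theta$ with constants $c',c''>0$. So for $y$ near $\bar x$ it is minimal at $\theta=0$. This means that $\hat g_i=L_{x_i}$ near $\bar x$, and (H2) follows for the $\hat g_i$.

In (H3), let $x^{(i)}$ be the parent with mean $p_i$. The expression in question is the minimum of \eqref{eq:multi} over all $\xi$ with $\xi_i=x^{(i)}_i$ for $i\notin S$. Such a $\xi$ takes values in $\Cross_r(\hat\gamma)$, so \eqref{eq:multi} is nonnegative. It vanishes only if $\xi$ is almost surely a parent and $y=\E\bar\xi$. Since $\xi$ has a nonrandom entry, this parent is unique, and then $y\in P$. Thus (H3) holds for the $\hat g_i$.

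The functions $g_i=(1-\eta)\hat g_i+\eta q$ now satisfy (H1)--(H3) for $0<\eta<1$. Let $\gamma_P$ be uniform on the configurations $(\nabla g_i(p))_i$, $p\in P$. It tends to $\hat\gamma$ as $\eta\to0$. We fix $\eta$ so small that $C[\gamma_P]$ still exceeds $\lambda$ times the optimal cost for its marginals.

\medskip\noindent\emph{Step 2: two more dimensions.}
Write $Y=(y,z)\in\R^d\times\R^2$, and regard both factors as subspaces of $\R^n$. Put
\[
\theta_i=\bigl(\cos\tfrac{\pi i}N,\sin\tfrac{\pi i}N\bigr),\qquad Q_i(Y)=(\theta_i\cdot z)^2,\qquad G_i(Y)=g_i(y)+\tfrac12Q_i(Y).
\]
Since $\av_iQ_i(Y)=q(z)$, we have
\[
F(Y):=q(Y)-\av_iG_i(Y)=f_0(y)+\tfrac12q(z).
\]
The functions $Nq-G_i$ are convex, and (H2) and (H3) hold on $\R^n$ for $F$ and the $G_i$. Any two of the $\theta_i$ are linearly independent, so there is $\kappa>0$ such that $G_j+G_l-\kappa q$ is convex whenever $j\ne l$.

The set $\{F\le0\}\setminus P$ is compact. Let $U$ be a bounded open neighbourhood of it with $\overline U\cap P=\emptyset$, and put $K=\R^n\setminus U$. Then $F>0$ on $K\setminus P$, and in particular on $\partial U$. Choose a closed ball $B$ containing $\overline U\cup P$ in its interior, so large that $\rho=\dist(U,\partial B)$ satisfies
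\begin{equation}\label{eq:rho}
\min F+\frac{\kappa\rho^2}{4N}>0 .
\end{equation}

\medskip\noindent\emph{Step 3: fixing the potentials on $B$.}
We construct convex Lipschitz functions $\varphi_i$ on $\R^n$ such that
\begin{itemize}
\item[(i)] $\varphi_i=G_i$ on $B$;
\item[(ii)] $\av_i\varphi_i\le q$ on $K$;
\item[(iii)] any convex functions $\tilde\varphi_i\ge\varphi_i$ which satisfy (ii) also satisfy (i).
\end{itemize}

For each $i$ choose two nonzero vectors in $\R^2$, orthogonal to $\theta_i$ and pointing in opposite directions. We call them anchors of type $i$. We require that the lengths of any two of the $2N$ anchors differ by at least a large factor $M$. A \emph{label} for the index $j$ is either $0$ or an anchor whose type is not $j$. A tuple of labels $(a_1,\dots,a_N)$ is \emph{pure} if it is zero, or if there is an anchor $a$ of some type $i$ with $a_i=0$ and $a_j=a$ for all $j\ne i$.

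For large $M$, the system
\begin{equation}\label{eq:lines}
\theta_j\cdot z=\theta_j\cdot a_j\qquad(j=1,\dots,N)
\end{equation}
is solvable only for pure tuples. Indeed, let $a\ne0$ be the longest label that occurs and let $i$ be its type, so that $a_i\ne a$. If also $a_l\ne a$ for some $l\ne i$, then equations $i$ and $l$ give $|z|=O(|a|/M)$. This contradicts an equation in which $a$ occurs. So $a_l=a$ for all $l\ne i$. As $N\ge3$, this gives $z=a$, hence $\theta_i\cdot a_i=0$ and $a_i=0$.

Let $t$ be large. For an anchor $a$ of type $i$ and for $j\ne i$ define the convex function
\[
G_j^a(Y)=\frac{(Nq-G_i)(Y-ta)}{N-1}+T_{ta}Q_j(Y).
\]
Since $G_i$ is invariant under translation by $ta$, and $T_{ta}Q_i=0$,
\begin{equation}\label{eq:sumq}
G_i+\sum_{j\ne i}G_j^a=Nq .
\end{equation}
Put $G_j^0=G_j$. Let $\varphi_j$ be the maximum of the affine functions $T_YG_j^a$, where $a$ ranges over the labels for $j$ and $Y$ over $B+ta$. For $a\ne0$ these affine functions equal $-t^2(\theta_j\cdot a)^2+O(t)$ on $B$. So (i) holds for large $t$.

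For (ii), choose one of the affine functions $\ell_j$, with label $a_j$, for each $j$. If all labels vanish, then $\av_j\ell_j\le\av_jG_j\le q$ on $K$. For the other pure tuples, $\av_j\ell_j\le q$ by \eqref{eq:sumq}. Now let the tuple not be pure. As $t\to\infty$, the coefficients of $Y\mapsto t^{-2}\ell_j(tY)$ converge to those of $T_{a_j}Q_j$, uniformly in the choice of $\ell_j$. Therefore
\[
t^{-2}\min_{\R^n}\bigl(q-\av_j\ell_j\bigr)\longrightarrow\min_{z\in\R^2}\av_j\bigl(\theta_j\cdot(z-a_j)\bigr)^2 .
\]
The limit is positive because \eqref{eq:lines} has no solution. So (ii) holds for large $t$.

For (iii), let $Y\in B$ and let $a$ be an anchor of type $i$. For large $t$ we have $B+ta\subset K$. At the point $Y+ta$ we have $\tilde\varphi_i\ge G_i$ and $\tilde\varphi_j\ge G_j^a$ for $j\ne i$. By (ii) and \eqref{eq:sumq} these are equalities, so $\tilde\varphi_i(Y+ta)=G_i(Y)$. This holds for both anchors of type $i$, and $Y$ lies between the two resulting points. Convexity gives $\tilde\varphi_i(Y)\le G_i(Y)$, which proves (iii).

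The theorem is invariant under dilation and translation of $D$. So we may assume that $D$ contains the slopes of all affine functions used so far.

\medskip\noindent\emph{Step 4: filling the supports.}
Take a sequence $(i_m,\xi_m)$ in $\{1,\dots,N\}\times D$ such that $\{\xi_m:i_m=i\}$ is dense in $D$ for each $i$. At stage $m$ replace $\varphi_{i_m}(Y)$ by its maximum with $\xi_m\cdot Y-\beta_m$, where
\[
\beta_m=\max_{Y\in K}\Bigl(\xi_m\cdot Y+\sum_{j\ne i_m}\varphi_j(Y)-Nq(Y)\Bigr).
\]
The current functions are Lipschitz, so the maximum is attained at some $Y_m$. Property (ii) is preserved, and from now on it holds with equality at $Y_m$. In particular the values at $Y_m$ never change again.

We denote the increasing limits again by $\varphi_i$. By (iii) they satisfy (i) and (ii), so they are finite and of at most quadratic growth. They are suprema of affine functions with slopes in $D$, and $\xi_m\in\partial\varphi_{i_m}(Y_m)$.

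Put $f=q-\av_i\varphi_i$ and $Z=\{Y\in K:f(Y)=0\}$. Since $f=F>0$ on $\partial U$, every $Y\in Z$ is an interior point of $K$ and a local minimizer of $f$. Hence every choice of $x_i\in\partial\varphi_i(Y)$ has mean $Y$. It follows that all $\varphi_i$ are differentiable at $Y$, and that $x(Y)=(\nabla\varphi_i(Y))_i$ is a configuration in $D^N$ with mean $Y$. Define
\[
\gamma^0=(1-\varepsilon)\gamma_P+\varepsilon\sum_mw_m\delta_{x(Y_m)} .
\]
Here the weights $w_m>0$ have sum one and decay so fast that the second moments are finite. In case (b) we take $\varepsilon=1$. In case (a) we take $\varepsilon>0$ so small that the marginals $\mu^0$ of $\gamma^0$ satisfy
\begin{equation}\label{eq:gap}
C[\gamma^0]>\lambda\,C_*(\mu^0).
\end{equation}
The atoms of each $\mu_i^0$ are dense in $D$. The function $\varphi_i^*$ is $\mu_i^0$-integrable, since $\varphi_i^*(x_i(Y))=x_i(Y)\cdot Y-\varphi_i(Y)$. So \eqref{eq:dual} shows that $\gamma^0$ is $c_K$-optimal, with value $C[\gamma^0]$. It also shows that every $c_K$-optimal plan in $\Pi(\mu^0)$ is concentrated on $\{x(Y):Y\in Z\}$.

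\medskip\noindent\emph{Step 5: perturbing the marginals.}
Let $\mu^k\to\mu^0$ be finitely supported in $D$, and let $\gamma^k\in\Pi(\mu^k)$ be $c_K$-optimal. By linear programming duality there are $u_i^k$ with $\av_iu_i^k(x_i)\le c_K(x)/2$ on $\prod_i\supp\mu_i^k$, with equality on $\supp\gamma^k$. Put
\[
L^k_{i,\xi}(Y)=\xi\cdot Y-q(\xi)+u_i^k(\xi),\qquad\varphi_i^k=\max_{\xi\in\supp\mu_i^k}L^k_{i,\xi},\qquad f^k=q-\av_i\varphi_i^k .
\]
Then
\begin{equation}\label{eq:reduced}
\tfrac12\av_i|x_i-Y|^2-\av_iu_i^k(x_i)=f^k(Y)+\av_i\bigl(\varphi_i^k-L^k_{i,x_i}\bigr)(Y).
\end{equation}
Hence $f^k\ge0$ on $K$. If $x\in\supp\gamma^k$ and $Y$ is a nearest point of $K$ to $\bar x$, then
\begin{equation}\label{eq:touch}
f^k(Y)=0\quad\text{and}\quad L^k_{i,x_i}(Y)=\varphi_i^k(Y)\ \text{ for all }i .
\end{equation}

Pass to a subsequence along which $\gamma^k$ converges. The limit is $c_K$-optimal. So each atom $\xi$ of $\mu_i^0$ is the $i$-th entry of some $x(Y)$, $Y\in Z$, which is a limit of points $x^k\in\supp\gamma^k$. Eventually $\bar x^k\in K$, and then $x_i^k\in\partial\varphi_i^k(\bar x^k)$ by \eqref{eq:touch}. Lemma \ref{L:conv} shows that $\varphi_i^k\to\varphi_i$ locally uniformly up to additive constants. The sum of these constants tends to zero, because $f^k(\bar x^k)=0=f(Y)$. We may add constants with sum zero to the $u_i^k$, so we may assume that $\varphi_i^k\to\varphi_i$ locally uniformly.

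In particular $f^k>0$ on $\partial U$ for large $k$. By \eqref{eq:touch}, all parents of $\gamma^k$ then have their means in $K$. Thus $c=c_K$ on $\supp\gamma^k$, and $C[\gamma^k]\to C[\gamma^0]$.

The same argument proves \eqref{eq:gap} in case (b). If $\gamma^0$ were optimal for $c$, its normalized restrictions to the first $k$ atoms would be optimal for their own marginals. Their dual solutions for the cost $c$ would give functions $f^k\ge0$ on all of $\R^n$, converging to $f$. But $f(0)=F(0)=-1$.

\medskip\noindent\emph{Step 6: stationarity.}
We claim that $\av_iu_i^k(x_i)\le c(x)/2$ on $\Cross_r(\gamma^k)$ for large $k$. Otherwise, along a subsequence, there are children $x^k$ violating this inequality. Their means $W^k$ lie in $U$, and \eqref{eq:reduced} is negative for $x=x^k$ and $Y=W^k$.

Passing to a further subsequence, we may assume that $W^k\to W\in\overline U$ and that the partition of the entries among the at most $r$ parents does not depend on $k$. We may also assume that the mean of each parent either stays outside $B$ or converges to a point of $B$. In the latter case the limit lies in $K\cap\{F=0\}=P$.

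Case 1: a parent with mean $Y^k\notin B$ supplies two entries $j\ne l$. The function
\[
h=\bigl(\varphi_j^k-L^k_{j,x_j^k}\bigr)+\bigl(\varphi_l^k-L^k_{l,x_l^k}\bigr)
\]
is convex and nonnegative, and it vanishes at $Y^k$. So it is nonincreasing along the segment from $W^k$ to $Y^k$. Let $E$ be the point where this segment leaves $B$, and let $E'$ be the midpoint of $W^k$ and $E$. Since $\varphi_j^k+\varphi_l^k\to G_j+G_l$ uniformly on $B$,
\[
h(W^k)\ge h(W^k)+h(E)-2h(E')\ge\frac{\kappa\rho^2}4-o(1).
\]
By \eqref{eq:rho}, the right side of \eqref{eq:reduced} is positive for large $k$, a contradiction.

Case 2: each parent with mean outside $B$ supplies at most one entry. Let $S$ be the set of these entries. For $i\notin S$ the function $L^k_{i,x_i^k}$ supports $\varphi_i^k$ at a point tending to some $p_i\in P$, so it converges to $T_{p_i}G_i$. For $i\in S$ it is at most $\varphi_i^k$. The expression \eqref{eq:reduced} equals $(q-\av_iL^k_{i,x^k_i})(W^k)$, so in the limit
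\[
q(W)-\frac1N\sum_{i\in S}G_i(W)-\frac1N\sum_{i\notin S}T_{p_i}G_i(W)\le0 .
\]
Since $|S|+|\{p_i\}|\le r$ and $W\notin P$, this contradicts (H3).

This proves the claim, and by weak duality $\gamma^k$ is stationary for $\Cross_r$. Let $\delta$ be half the difference of the two sides of \eqref{eq:gap}. We have shown that every sequence of finitely supported marginals in $D$ tending to $\mu^0$ has a subsequence along which the conclusion of the theorem holds. So it holds in a neighbourhood $\mathcal U$ of $\mu^0$.
\end{proof}

\section{The continuum limit}\label{S:limit}

\subsection{Karcher means}

By \eqref{eq:cost}, a plan is $1$-stable exactly when, for each $i$, the pair $(x_i,\sum_{j\ne i}x_j)$ is optimally coupled for the quadratic cost. This property is preserved under $W_2$-convergence. So every limit of plans which are stationary for $\Mut_1$ is $1$-stable.

Let $\gamma$ be $1$-stable with absolutely continuous marginals. Let $x\sim\gamma$, and let $\nu$ be the law of $Y=\bar x$. By Brenier's theorem $Y=\nabla v_i(x_i)$, where $v_i-q/N$ is convex. Hence $x_i=T_i(Y)$, where $T_i=\nabla v_i^*$ is $N$-Lipschitz. Lipschitz maps preserve null sets, so $\nu$ is absolutely continuous. The $T_i$ are the optimal maps from $\nu$ to the $\mu_i$, and
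\begin{equation}\label{eq:karcher}
\av_iT_i(y)=y\qquad\text{for $\nu$-a.e. }y .
\end{equation}
An absolutely continuous $\nu\in\calP_2(\R^d)$ whose optimal maps satisfy \eqref{eq:karcher} is called a \emph{Karcher mean} \cite{ZP}. For any Karcher mean, the plan $(T_1,\dots,T_N)_\sharp\nu$ has cost $\av_iW_2^2(\nu,\mu_i)$.

We use the following fact from \cite{Mc}. If $T_i=\nabla\varphi_i$ is the optimal map between two absolutely continuous measures, then at $\nu$-almost every $y$ the Alexandrov Hessian $A_i$ of $\varphi_i$ is invertible, and $A_i^{-1}$ is the Alexandrov Hessian of $\varphi_i^*$ at $T_i(y)$. Differentiating \eqref{eq:karcher} at density points gives
\begin{equation}\label{eq:hess}
\av_iA_i=I\qquad\nu\text{-a.e.}
\end{equation}

\begin{cor}\label{C:karcher}
Suppose that each $\mu_i\in\calP_2(\R^d)$ has a density which is positive on a convex open set and zero elsewhere. Then every Karcher mean satisfies
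\[
\av_iW_2^2(\nu,\mu_i)\le(N+1)^2\,C_*(\mu).
\]
For $d\ge2N+2$ the constant cannot be replaced by any number below $(N-1)^2$, even for smooth positive densities on a closed cube or on $\R^d$.
\end{cor}

\begin{proof}
By \eqref{eq:hess} we have $A_i\le NI$. So the Alexandrov Hessian of $\varphi_i^*$ is at least $I/N$ almost everywhere on the convex open set carrying $\mu_i$. The distributional Hessian dominates the Alexandrov Hessian, so $\varphi_i^*-q/N$ is convex there. Its gradient maps $x_i$ to $\frac1N\sum_{j\ne i}x_j$. Hence the plan is $1$-stable, and Theorem \ref{T:main} with $r=2$ applies.

For the second claim, take smooth positive densities in the set $\mathcal U$ of Theorem \ref{T:smooth}(a) with $r=2$, discretize them, and pass to a limit of the stationary plans.
\end{proof}

For comparison, the conjecture in \cite[Remark 2]{ZP} would have given the constant $1$ for such densities.

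\subsection{Marginals for which GenCol is consistent}

For two standard families of marginals, \eqref{eq:hess} forces optimality.

\begin{thm}\label{T:consistent}
Suppose that either
\begin{enumerate}
\item[(a)] all $\mu_i$ are nondegenerate Gaussian measures on $\R^d$, or
\item[(b)] each $\mu_i$ is a product of $d$ log-concave probability densities on $\R$.
\end{enumerate}
Let $\mu^k\to\mu$ be finitely supported, and let $\gamma^k\in\Pi(\mu^k)$ be stationary for $\Mut_1$. Then $\gamma^k$ converges in $W_2$ to the optimal plan for $\mu$.
\end{thm}

\begin{proof}
The optimal plan is unique \cite{GS}, so it suffices to show that every $1$-stable plan $\gamma\in\Pi(\mu)$ is optimal. We use the notation above, with $A_i$ evaluated at $Y$.

(a) Translating the marginals changes $C$ by a constant, so we may take them centred, with covariances $\Sigma_i$ and densities $\rho_i$. Let $B_i=\int\rho_i\,dD^2v_i$, where $D^2v_i$ is the distributional Hessian. Gaussian integration by parts (Stein's identity) gives $\E[Yx_i^{T}]=B_i\Sigma_i$. It is justified by a cutoff, since $D^2v_i\ge0$ and $\nabla v_i\in L^2(\mu_i)$. In particular
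\[
\E[x_i\cdot B_ix_i]=\E[Y\cdot x_i].
\]
By convexity of the matrix inverse, $B_i\ge\E[A_i^{-1}]\ge(\E A_i)^{-1}$. With \eqref{eq:hess} this yields $\av_iB_i^{-1}\le I$. Since $\av_ix_i=Y$,
\[
\av_i\E\bigl[(Y-B_ix_i)\cdot B_i^{-1}(Y-B_ix_i)\bigr]=\E\bigl[Y\cdot(\av_iB_i^{-1})Y\bigr]-\E|Y|^2\le0 .
\]
Hence $x_i=B_i^{-1}Y$ almost surely, and therefore $\av_iB_i^{-1}=I$. Now \eqref{eq:dual} with $\varphi_i(y)=\frac12y\cdot B_i^{-1}y$ shows that $\gamma$ is optimal.

(b) Consider one coordinate, say the first, and let $H$ be the distribution function of $Y_1$. Fix $i$ and write $x_i=(\xi_i,w)$ with $\xi_i\in\R$ independent of $w$. Let $\rho_i$ and $F_i$ be the density and the distribution function of $\xi_i$. The function $J_i=\rho_i\circ F_i^{-1}$ is concave on $(0,1)$, because its derivative is $(\log\rho_i)'\circ F_i^{-1}$. We extend it by $J_i(0)=J_i(1)=0$.

Given $w$, we have $Y_1=s_w(\xi_i)$, where $s_w=\partial_1v_i(\cdot,w)$ increases at rate at least $1/N$. So the conditional distribution function $p_w=F_i\circ s_w^{-1}$ of $Y_1$ is Lipschitz, uniformly in $w$, and $H=\E_wp_w$. Almost surely,
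\[
(A_i)_{11}\ge\frac1{(A_i^{-1})_{11}}=\frac1{s_w'(\xi_i)}=\frac{p_w'(Y_1)}{J_i(p_w(Y_1))}.
\]
We now use the Cauchy--Schwarz and Jensen inequalities, as is usual in symmetrization arguments. For almost every $t$ with $0<H(t)<1$, and with the convention $0/0=0$,
\[
H'(t)\,\E\bigl[(A_i)_{11}\mid Y_1=t\bigr]\ge\E_w\frac{p_w'(t)^2}{J_i(p_w(t))}\ge\frac{H'(t)^2}{\E_wJ_i(p_w(t))}\ge\frac{H'(t)^2}{J_i(H(t))}.
\]
The monotone map $\tau_i=F_i^{-1}\circ H$ is locally Lipschitz on the interval $\{0<H<1\}$, with $\tau_i'=H'/J_i(H)$. So \eqref{eq:hess} gives $\av_i\tau_i'\le1$ almost everywhere on this interval, and therefore
\[
\av_i\Cov\bigl(Y_1,\tau_i(Y_1)\bigr)\le\Var Y_1=\av_i\Cov(Y_1,\xi_i).
\]
The monotone coupling is the unique maximizer of the covariance, so $\xi_i=\tau_i(Y_1)$ for all $i$. Thus $\gamma$ couples any two marginals monotonically in every coordinate. By the last expression in \eqref{eq:cost}, it is optimal.
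\end{proof}

\section{Conclusions}

For the barycenter cost, the worst-case ratio of GenCol with $r$ parents is $(2N/r-1)^2$ up to a factor $1+O(1/N)$, and plain mutation attains it. Neither smoothness of the marginals nor convexity of their supports improves this ratio. So the efficient rule of \cite{FP2} has a guarantee which is independent of the dimension and of the mesh, but neither it nor any other rule with fewer than $N$ parents is exact. Exactness for all marginals requires children which draw on $N$ different parents, as the pricing oracle of \cite{AB1} may. For Gaussian and log-concave product marginals, the one-entry rule is consistent.

It would be interesting to characterize the marginals with this property. The exact constant for $N\ge4$, and the benefit of crossover in fixed dimension, are not determined by our results.

\end{document}
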